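# When does an FPTAS come from a dynamic program? A characterization for path problems with polynomial costs

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study cheapest paths in layered digraphs whose arcs carry weighted items. The cost of a path is a non-negative polynomial of bounded degree in the weights, or the maximum of a bounded number of such polynomials. It may depend on the order of the items and may have negative coefficients, but it must not change when an item is cut in two.

For every class of such objectives, a fully polynomial time approximation scheme (FPTAS) exists if and only if the class has bounded Hankel rank and is stable under rounding of the weights. The "if" part is unconditional: we rewrite the problem exactly as a DP-benevolent problem in the sense of Woeginger. The "only if" part assumes the exponential time hypothesis for circuits. Under this hypothesis, and for these problems, DP-benevolence after preprocessing is therefore necessary as well as sufficient. Moreover, an FPTAS then exists whenever there are both a pseudo-polynomial algorithm and an approximation algorithm with polynomial ratio.

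**Keywords:** Approximation scheme; FPTAS; dynamic programming; Hankel rank; conditioning; exponential time hypothesis.

## 1 Introduction

Consider a minimization problem with non-negative costs. An algorithm has *ratio* $\alpha$ if its solution always costs at most $\alpha$ times the optimum. An FPTAS achieves ratio $1+\varepsilon$ in time polynomial in the input size and in $1/\varepsilon$. Since the work of Ibarra & Kim [10] and Sahni [17], the usual recipe for an FPTAS has had two ingredients: a dynamic program of fixed dimension, and a reason why small relative errors do no harm.

Is this recipe forced upon us? Garey & Johnson [7] showed that, under a mild bound on the costs, an FPTAS yields a pseudo-polynomial algorithm. The converse fails, for instance for the 2-dimensional knapsack problem. Exact characterizations are known (Paz & Moran [15]; Chen, Huang, Kanj & Xia [4]), but they trade the FPTAS for another algorithm that is no easier to find. The results used in practice are sufficient conditions. Woeginger [19] proved that every *DP-benevolent* problem has an FPTAS. Further frameworks treat subset selection (Pruhs & Woeginger [16]), monotone functions of a few linear objectives (Mittal & Schulz [14]), and stochastic programs with a scalar state (Halman et al. [8]).

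The paper [19] leaves three questions open. It asks for a usable criterion that separates the problems with an FPTAS from those without. It observes that all schemes known at the time rest on dynamic programming, without giving a reason. Finally, its Section 9 presents two dynamic programs that violate benevolence in the same way, one for completion time variance and one for a partition problem. Only the first problem has an FPTAS, and the formal difference between them remains unexplained.

We answer these questions for path problems with *polynomial costs* of bounded degree, as defined in Section 2. The family contains makespan, weighted sums of powers of completion times, weighted numbers of tardy jobs, quadratic shortest paths in acyclic graphs, and both examples just mentioned. Two properties of the objective decide the matter. *Bounded rank* says that a dynamic program of fixed dimension exists, possibly full of subtractions. *Stability* says that rounding the input changes the cost of each solution only slightly. Neither property refers to a particular program.

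Our main result, Theorem 3.3, shows that these two properties together give an FPTAS. Under the exponential time hypothesis for circuits, each of them is also necessary. Sufficiency does not follow by rounding alone, because rounded weights may still differ by exponential factors. Instead we remove all subtractions from the dynamic program, while keeping its dimension fixed and its values exact.

Several of our tools come from other fields. The expansion (1) below is Chen's series of iterated integrals [5]. The link between Hankel rank and linear programs of fixed dimension, in the sense of recursions, is due to Schützenberger [18] and Fliess [6]. Invariant polyhedra are the standard route to non-negative realizations of linear systems [2], and our moving frames resemble Lohner's remedy for the wrapping effect in interval arithmetic [13]. Section 5.1 borrows a maximal-dimension argument from Krener [12], and it groups clauses as is customary in parameterized lower bounds [3].

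**Organization of the paper.** Section 2 defines the problems and Section 3 states the main result. Sections 4 and 5 prove its positive and its negative part. Section 6 gives examples, Section 7 discusses the limits of the result, and Section 8 concludes. Four technical lemmas are proved in Appendix A.

## 2 Notations and elementary definitions

Two integers $r,q\ge1$ are fixed throughout, and constants may depend on them. We write $\|\cdot\|$ for the maximum norm of a vector and for the maximum absolute row sum of a matrix. Logarithms have base two.

Let $\Sigma$ be a finite alphabet. An *item* is a pair $(a,x)$ of a letter $a\in\Sigma$ and a rational *weight* $x\ge0$. A *word* is a sequence $W=(a_1,x_1)\cdots(a_m,x_m)$ of items. A *string* is a sequence of letters without weights.

**Definition 2.1** *(Polynomial costs)*
A function $P$ on words is a *polynomial cost* if the following holds.

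(i) For every fixed sequence of letters, $P$ is a rational polynomial of degree at most $r$ in the weights.

(ii) The value of $P$ does not change if an item of weight $0$ is deleted, or if $(a,x+y)$ is cut into $(a,x)(a,y)$.

(iii) $P(W)\ge0$ for every word $W$.

Let $\kappa(a_1\cdots a_m)$ be the coefficient of $x_1\cdots x_m$ in $P(W)$. We call $\kappa$ the *table* of $P$. It vanishes on strings longer than $r$, and it determines $P$:

$$P(W)=\sum_{k\in\mathbb N^m}\kappa(a_1^{k_1}\cdots a_m^{k_m})\prod_{i=1}^m\frac{x_i^{k_i}}{k_i!}.\tag{1}$$

To see this, cut the $i$-th item into $k_i$ pieces, deleting it if $k_i=0$, and compare the coefficients of the product of all new weights. Conversely, by the binomial theorem, every such table defines through (1) a function satisfying (i) and (ii). The summands in (1) are the *terms* of $P(W)$. At most $(m+1)^r$ of them are non-zero.

**Definition 2.2** *(Objectives)*
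An *objective* $V$ is the maximum of at most $q$ polynomial costs over a common alphabet, called its *pieces*. Each piece must be strictly larger than all other pieces on some word. The objective is encoded by listing the table entries for all strings of length at most $r$.

The requirement on the pieces only rules out redundancy, since a piece that violates it can be deleted. We write $M(W)$ for the largest absolute value of a term of any piece at $W$. We write $N(V,W)\ge m+2$ for the binary encoding length of $V$ and $W$ together.

**Definition 2.3** *(The problem $\mathrm{Path}(\mathcal C)$)*
Let $\mathcal C$ be any class of objectives. An instance $I$ consists of an objective $V\in\mathcal C$ and a digraph with layers $0,\dots,n$ and a single source in layer $0$. Arcs lead from one layer to the next and may be parallel. Every arc $e$ carries an item $(a_e,x_e)$, a duration $t_e\in\mathbb N$, and a deadline $\bar t_e\in\mathbb N$.

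A path $\pi=e_1\cdots e_n$ from the source is *feasible* if $t_{e_1}+\dots+t_{e_k}\le\bar t_{e_k}$ for all $k$. Its cost $V(\pi)$ is the value of $V$ on the word that it spells. The goal is to find a feasible path of minimum cost.

We assume that a feasible path exists, which is easily checked by computing earliest arrival times. By subdividing arcs and padding with items of weight $0$, we may put whole words on arcs and use arbitrary acyclic digraphs. A *chain instance* is a sequence of stages, each offering a list of words to choose from, with all durations $0$.

The encoding length of $I$ is denoted by $|I|$. Write all numbers in $I$ over their least common denominator. The *magnitude* of $I$ is the largest absolute value among this denominator and the numerators. An exact algorithm is *pseudo-polynomial* if its running time is polynomial in $|I|$ and the magnitude. A ratio is *polynomial* if it is $|I|^{O(1)}$.

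## 3 Formulation of the main result

The *Hankel matrix* of a polynomial cost has the entry $\kappa(uv)$ in row $u$ and column $v$, where $u$ and $v$ range over all strings. Its rank is called the *rank* of the cost.

**Condition R** *(Bounded rank)*
There is a constant $\rho\ge1$ such that every piece of every objective in $\mathcal C$ has rank at most $\rho$.

The following classical lemma [6, 18] turns this condition into a dynamic program.

**Lemma 3.1** *From the table of a polynomial cost $P$ of rank $\rho$ one can compute, in polynomial time, strictly lower triangular rational $\rho\times\rho$ matrices $E_a$ $(a\in\Sigma)$, a column $s$ and a row $g$ with the following properties. Every product of $r+1$ of the matrices vanishes, and $\kappa(a_1\cdots a_j)=gE_{a_j}\cdots E_{a_1}s$ for all strings. Consequently,*

$$P(W)=g\,A(W)\,s,\qquad\text{where }A(W)=\exp(x_mE_{a_m})\cdots\exp(x_1E_{a_1}).\tag{2}$$

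**Condition S** *(Stability)*
There is a constant $c$ such that the following holds for all $V\in\mathcal C$, all words $W$ and all $0<\varepsilon\le1$. If $W'$ arises from $W$ by multiplying each weight by a factor within $\varepsilon N(V,W)^{-c}$ of $1$, then $|V(W')-V(W)|\le\varepsilon V(W)$.

**Lemma 3.2** *Condition S is equivalent to each of the following statements, in which $N=N(V,W)$.*

*(S1) There is a constant $c$ such that, for all $V\in\mathcal C$ and all $W$, multiplying a single weight of $W$ by a factor in $[1,1+N^{-c}]$ yields a word of cost at most $2V(W)$.*

*(S2) There is a constant $c$ such that $M(W)\le N^cV(W)$ for all $V\in\mathcal C$ and all $W$.*

In particular, every class with non-negative tables is stable, because then $M(W)\le V(W)$.

A problem *reduces exactly* to another one if, in polynomial time, every instance $I$ can be mapped to an instance $\hat I$ and a positive integer $K$ such that two things hold. First, every solution of $\hat I$ of cost $z$ can be turned in polynomial time into a solution of $I$ of cost $z/K$. Second, $\mathrm{OPT}(\hat I)=K\cdot\mathrm{OPT}(I)$.

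The *exponential time hypothesis* (ETH) asserts that, for some $\gamma>0$, no algorithm decides 3-SAT on formulas with $\mu$ clauses in time $O(2^{\gamma\mu})$ [11]. *ETH for circuits* asserts that, for some $\gamma>0$ and all sufficiently large $\mu$, no Boolean circuit of size $2^{\gamma\mu}$ does so. It implies ETH.

**Theorem 3.3** *(Main result)*
*Let $\mathcal C$ be any class of objectives, and consider the following statements.*

*(a) $\mathrm{Path}(\mathcal C)$ has an FPTAS.*

*(b) $\mathrm{Path}(\mathcal C)$ has a pseudo-polynomial algorithm, and it has a polynomial time algorithm with polynomial ratio.*

*(c) $\mathcal C$ satisfies Conditions R and S.*

*(d) $\mathrm{Path}(\mathcal C)$ reduces exactly to a DP-benevolent problem.*

*Then (c) $\Rightarrow$ (d) $\Rightarrow$ (a) $\Rightarrow$ (b). Under ETH for circuits, all four statements are equivalent.*

The implication (d) $\Rightarrow$ (a) is Woeginger's theorem [19, Theorem 3.5]. The implication (a) $\Rightarrow$ (b) is the argument of [7]. In an instance of magnitude $B$, all costs are multiples of $1/(r!B^{r+1})$ and are at most $(n+1)^rB^{r+1}$. So the FPTAS is exact for some $\varepsilon$ with $1/\varepsilon$ polynomial in $n$ and $B$. Section 4 proves (c) $\Rightarrow$ (d), and Section 5 proves (b) $\Rightarrow$ (c).

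## 4 Proof of the main result: the positive part

### 4.1 A subtraction-free problem

For fixed $\beta$, the problem $\mathrm{SF}(\beta)$ has a layered digraph with durations and deadlines as in Definition 2.3. Every arc $e$ now carries a $\beta\times\beta$ matrix $\hat A_e$ of non-negative integers, and a vector $y_0\in\mathbb N^\beta$ is given. The cost of a path $e_1\cdots e_n$ is the largest coordinate of $\hat A_{e_n}\cdots\hat A_{e_1}y_0$.

We recall the case of DP-benevolence that we need, namely [19, Section 7] with the trivial dominance relation. A dynamic program reads vectors $X_1,\dots,X_n$. In phase $k$ it replaces each state $S$, a vector of fixed dimension over $\mathbb N$, by all states $F(X_k,S)$ whose test $H_F(X_k,S)\le0$ succeeds. It then minimizes a function $G$ over the final states. Every coordinate $\ell$ has a fixed degree $d_\ell\in\mathbb N$. For $\Delta>1$, write $S\preceq_\Delta S'$ if $s'_1\le s_1$ and $\Delta^{-d_\ell}s_\ell\le s'_\ell\le\Delta^{d_\ell}s_\ell$ for all $\ell$.

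The problem is DP-benevolent if $S\preceq_\Delta S'$ always implies

$$F(X,S)\preceq_\Delta F(X,S'),\qquad H_F(X,S')\le H_F(X,S),\qquad G(S')\le\Delta G(S),\tag{3}$$

and if the following technical conditions hold. There are polynomially many transitions and initial states, and everything is computable in polynomial time. All states have polynomial length, and coordinates of degree $0$ take polynomially many values.

**Lemma 4.1** *The problem $\mathrm{SF}(\beta)$ is DP-benevolent.*

**Proof.** A state is $[t,v,y]$, where $t$ is the elapsed time, $v$ is the number of a vertex, and $y\in\mathbb N^\beta$. The coordinate $v$ has degree $0$ and all others have degree $1$. The vector $X_k$ lists the arcs into layer $k$, padded by repetitions to a common length.

Let $e$ be the $i$-th arc in the list. The $i$-th transition produces $[t+t_e,\mathrm{head}(e),\hat A_ey]$. Its test function is $t+t_e-\bar t_e$ if $v=\mathrm{tail}(e)$, and $1$ otherwise. The initial state is $[0,\text{source},y_0]$, and $G$ is the largest coordinate of $y$. All three parts of (3) hold because $t_e$ and $\hat A_e$ are non-negative. The technical conditions are immediate. ∎

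**Theorem 4.2** *(Removing the subtractions)*
*Fix $\rho\ge1$. Let $I$ be an instance whose pieces have rank at most $\rho$, and let $\Lambda\ge1$ be an integer. In time polynomial in $|I|$ and $\Lambda$, one can construct an instance $\hat I$ of $\mathrm{SF}(2q\rho+1)$ and an integer $K\ge1$ such that:*

*(i) Every feasible path of $\hat I$ projects to a feasible path $\pi$ of $I$ and has cost $K\cdot V(\pi)$.*

*(ii) Every feasible path $\pi$ of $I$ with $M(\pi)\le\Lambda V(\pi)$ is such a projection.*

Under Conditions R and S, statement (S2) lets us take $\Lambda=|I|^{O(1)}$ for all paths. So Lemma 4.1 and Theorem 4.2 prove (c) $\Rightarrow$ (d). The rest of this section proves the theorem.

### 4.2 Polynomially many coordinate systems

Apply Lemma 3.1 to each piece and take the direct sum, padded with zeros to dimension $d=q\rho$. This gives strictly lower triangular matrices $E_a$, one column $s$, and one row $g_j$ for each piece. For an arc $e$ put

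$$A_{e,i}=(x_eE_{a_e})^i/i!,\qquad A_e=A_{e,0}+\dots+A_{e,r}.$$

The $j$-th piece has the value $g_jA_{e_n}\cdots A_{e_1}s$ on the path $e_1\cdots e_n$.

**Lemma 4.3** *Let $\theta=nd\,2^d(r+1)$. In polynomial time one can compute a set $\mathcal F$ of $d\times d$ matrices, a matrix $C_0\in\mathcal F$, and a vector $z_0$ with $s=C_0z_0$ and $\|z_0\|\le1$, such that every path $\pi=e_1\cdots e_n$ admits $C_1,\dots,C_n\in\mathcal F$ with the following properties.*

*(i) For $k=1,\dots,n$ we have $A_{e_k}C_{k-1}=C_kT_k$ for some $T_k$ with $\|T_k\|\le1+1/n$.*

*(ii) For every $j$, the entries of the row $g_jC_n$ are at most $\theta^dM(\pi)$ in absolute value.*

**Proof.** For a path $w=e_1\cdots e_k$ from the source, let $U(w)$ be the set of all vectors $\pm A_{e_k,i_k}\cdots A_{e_1,i_1}s$, and let $Z(w)$ be its convex hull. Such a vector vanishes if $i_1+\dots+i_k>r$. Hence all sets $U(w)$ lie in one explicit set $\mathcal U$ of polynomial size. Since $A_{e,0}$ is the identity,

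$$Z(w)\subseteq Z(we),\qquad A_eZ(w)\subseteq(r+1)Z(we).\tag{4}$$

For $\ell=1,\dots,d$, let $\delta_\ell(w)\ge0$ be the maximum of $z_\ell$ over all $z\in Z(w)$ with $z_1=\dots=z_{\ell-1}=0$. Let $b_\ell(w)$ be a maximizer, chosen as $0$ if $\delta_\ell(w)=0$. In the coefficients of a convex combination, this is a linear program with $\ell$ equations. A basic optimal solution is determined by its support, which consists of at most $\ell$ vectors of $\mathcal U$. Hence the lower triangular matrix $B(w)$ with columns $b_1(w),\dots,b_d(w)$ can be chosen from a set that is computable in polynomial time.

Suppose that $z\in\lambda Z(w)$ and $z_1=\dots=z_{\ell-1}=0$. As $Z(w)$ is symmetric, $|z_\ell|\le\lambda\delta_\ell(w)$. Put $y_\ell=z_\ell/\delta_\ell(w)$, reading $0/0$ as $0$. Then $z-y_\ell b_\ell(w)$ lies in $2\lambda Z(w)$ and has $\ell$ leading zeros. Repeating this step gives

$$z=B(w)y,\qquad y_1=\dots=y_{\ell-1}=0,\qquad y_\ell=z_\ell/\delta_\ell(w),\qquad\|y\|\le2^d\lambda.\tag{5}$$

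The matrix $A_e$ is lower triangular with unit diagonal. So $A_eb_\ell(w)$ has $\ell-1$ leading zeros, followed by $\delta_\ell(w)$. By (4), this vector lies in $(r+1)Z(we)$, and $\delta_\ell(w)\le\delta_\ell(we)$. Now (5) yields $A_eB(w)=B(we)T'$, where $T'$ is lower triangular, has its diagonal in $[0,1]$, and has entries of absolute value at most $2^d(r+1)$.

Put $\Theta=\mathrm{diag}(\theta,\theta^2,\dots,\theta^d)$ and $C(w)=B(w)\Theta$. Then $A_eC(w)=C(we)T$ with $T=\Theta^{-1}T'\Theta$. The conjugation keeps the diagonal and divides every other entry by at least $\theta$. Thus $\|T\|\le1+1/n$.

Let $\mathcal F$ consist of all candidates for $C(w)$, and let $C_k=C(e_1\cdots e_k)$. This proves (i). Applying (5) to $s$ and the empty path gives $z_0$. Finally, for $u\in U(\pi)$ the number $g_ju$ is a term of the $j$-th piece, up to sign. Hence $|g_jb_\ell(\pi)|\le M(\pi)$, which proves (ii). ∎

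### 4.3 Completing the proof of Theorem 4.2

**The digraph.** Put

$$\eta=\frac1{12(n+1)d\,\theta^d\Lambda},\qquad\sigma_0=\eta,\qquad\sigma_k=\Big(1+\frac1n\Big)\sigma_{k-1}+\eta.$$

Then $\sigma_k\le3(n+1)\eta$ for $k\le n$. Let $[z]$ denote the vector $z$ rounded down to the grid $\eta\mathbb Z^d$. For every arc $e$ and all $C,C'\in\mathcal F$, decide by linear programming whether some matrix $T$ satisfies $A_eC=C'T$ and $\|T\|\le1+1/n$. If so, fix one.

The new vertices are triples $(v,C,\bar z)$, and the new source is $(\text{source},C_0,[z_0])$. For each arc $e$ from $v$ to $v'$ and each matrix $T$ fixed for $(e,C,C')$, there is an arc

$$(v,C,\bar z)\longrightarrow(v',C',[T\bar z]).$$

It projects to $e$ and inherits the duration and the deadline of $e$. Every reachable vertex in layer $k$ has $\|\bar z\|\le(1+1/n)^k+\sigma_k\le4$. So the reachable part has size polynomial in $|I|$ and $\Lambda$.

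To a vertex in layer $k$ we attach the box $Q=\bar z+[-\sigma_k,\sigma_k]^d$. By the choice of the radii, the matrix $T$ of an arc maps the box of its tail into the box of its head. Along a path of the new digraph, let $z_k=T_kz_{k-1}$. By induction, $z_k$ lies in the current box and

$$C_kz_k=A_{e_k}\cdots A_{e_1}s.\tag{6}$$

**The matrices.** Describe a point $z$ in a box $Q$ with center $\bar z$ and radius $\sigma$ by the $2d+1$ non-negative numbers

$$\phi_Q(z)=\big(1,\ \ \sigma\pm(z_1-\bar z_1),\ \dots,\ \sigma\pm(z_d-\bar z_d)\big).$$

Every affine function $f(z)=f(\bar z)+\sum_\ell\alpha_\ell(z_\ell-\bar z_\ell)$ satisfies

$$f(z)=\min_Qf+\sum_\ell|\alpha_\ell|\,\big(\sigma+\mathrm{sgn}(\alpha_\ell)(z_\ell-\bar z_\ell)\big).$$

So if $f\ge0$ on $Q$, then $f$ is a non-negative combination of the entries of $\phi_Q$. In particular, for an arc with $TQ\subseteq Q'$ we obtain a non-negative matrix $\hat A$ with $\phi_{Q'}(Tz)=\hat A\,\phi_Q(z)$. We put this matrix on the arc. The start vector is the image of $z_0$ under the map $\phi_Q$ of the source.

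**The last layer.** Consider a vertex $(v,C,\bar z)$ in layer $n$ with box $Q$. Let $f_j(z)=g_jCz$. By (6), every path ending here satisfies $V(\pi)=\max_jf_j(z_n)$. Put

$$\omega=\max_j\Big(\max_Qf_j-\min_Qf_j\Big),\qquad m_Q=\max_j\min_Qf_j.$$

Call the vertex *good* if $m_Q\ge\omega$. At a good vertex, a function $f_j$ that is negative somewhere on $Q$ stays below $\omega\le m_Q$ on all of $Q$. It therefore never attains the maximum. Each remaining $f_j$ is a non-negative combination of the entries of $\phi_Q$.

We join every good vertex to a new sink by an arc with duration $0$ and an inactive deadline. Its matrix has these combinations as rows, and zero rows otherwise. Then every path to the sink has cost exactly $V(\pi)$. Multiplying all matrices and the start vector by a common denominator makes them integral and multiplies all costs by the same integer $K$. All numbers have polynomial length. This proves (i).

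For (ii), lift $\pi$ along the matrices $C_1,\dots,C_n$ of Lemma 4.3. At the end of the lifted path,

$$\omega\le2\sigma_n\,d\,\theta^dM(\pi)\le\frac{M(\pi)}{2\Lambda}\le\frac{V(\pi)}2.\tag{7}$$

Hence $m_Q\ge V(\pi)-\omega\ge\omega$, and the vertex is good. ∎

## 5 Proof of the main result: the negative part

The following two theorems together prove (b) $\Rightarrow$ (c).

### 5.1 Unbounded rank

**Theorem 5.1** *Assume ETH. If $\mathcal C$ violates Condition R, then $\mathrm{Path}(\mathcal C)$ has no pseudo-polynomial algorithm, even on chain instances.*

We will find a word near which the cost behaves like a sum of many independent squares $(z-z')^2$. The first step converts large rank into a large matrix of second derivatives. Let $\varphi(h)=\binom{h+r}{r}$.

**Lemma 5.2** *Let $P$ have rank greater than $\varphi(\varphi(h))$. Then there is a string $u$ with the following property. If $\Phi(x,y)$ is the cost of the string $uu$, with weights $x$ on the first copy and $y$ on the second, then the matrix $(\partial^2\Phi/\partial x_i\partial y_j)$ has rank greater than $h$ at some real point.*

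**Proof of Theorem 5.1.** Fix $k\ge2$ and put $h=4k^2$. Choose $V\in\mathcal C$ with a piece $P$ of rank greater than $\varphi(\varphi(h))$, and write $P$ in the form (2). Everything chosen in Steps 1–3 depends on $k$ only, and so may the implied constants.

*Step 1: A space of perturbations.* For a position $i$ of a word $W$, let $W_{<i}$ be the prefix before it, and put $X_i=A(W_{<i})^{-1}E_{a_i}A(W_{<i})$. The entries of $X_i$ are polynomials in the weights. Differentiating (2) gives

$$\frac{\partial P}{\partial x_i}=gA(W)X_is,\qquad\frac{\partial^2P}{\partial x_i\partial x_j}=gA(W)X_jX_is\quad(i<j).\tag{8}$$

Let $L(W)$ be the rational span of the matrices $X_i$. For a space $L'$ of matrices, write $(L')^W=A(W)^{-1}L'A(W)$. Then

$$L(WW')=L(W)+L(W')^W.$$

Choose a word $W^*$ for which $L=L(W^*)$ has maximum dimension. By maximality, $L(W')^{W^*}\subseteq L$ for every $W'$. The case $W'=W^*$ shows that $L^{W^*}=L$. Therefore $L(W')\subseteq L$ for every $W'$. In turn, $L^W\subseteq L(WW^*)\subseteq L$, and so $L^W=L$ for every $W$.

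*Step 2: The base word.* Let $W^0$ be a word on which $P$ exceeds all other pieces, and let $u$ be as in Lemma 5.2. Concatenate the letters of $W^0$, the string $uu$, and $k$ copies of the letters of $W^*$. The last $k$ parts are called *blocks*. We choose positive rational weights for this string such that:

1. $P$ exceeds all other pieces;
2. the matrix of mixed second derivatives between the two copies of $u$ has rank greater than $h$;
3. the gradient of $P$ is non-zero;
4. every block $W'$ has $\dim L(W')=\dim L$.

Requirement 1 holds when $W^0$ keeps its weights and all other weights are $0$. So it holds on a non-empty open set of positive weights. Each of the other requirements holds outside the zero set of a non-zero polynomial. For 2 and 3 this follows from Lemma 5.2, by setting the weights outside $uu$ to $0$. For 4 it follows from the choice of $W^*$. Hence suitable weights exist. Call the resulting word $W$.

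On $L$ define

$$\lambda(X)=gA(W)Xs,\qquad b(X,Y)=gA(W)YXs.$$

By (8), the linear form $\lambda$ is non-zero and the bilinear form $b$ has rank greater than $h$. By Step 1, the matrices $X_i$ at the positions of any one block span $L$.

For each block, fix a linear way of writing every $X\in L$ as $\sum\xi_iX_i$ over the positions of that block. To *perturb the block by $X$* means to add the numbers $\xi_i$ to its weights. Perturb the blocks by $X^{(1)},\dots,X^{(k)}$, all of norm at most $\zeta\le1$. By (8) and Taylor's formula, the value of $P$ becomes

$$P(W)+\sum_i\lambda(X^{(i)})+\sum_i\psi_i(X^{(i)})+\sum_{i<j}b(X^{(i)},X^{(j)})+O(\zeta^3),\tag{9}$$

where the $\psi_i$ are fixed rational quadratic forms.

*Step 3: Independent pairs.* Choose $Y_0\in L$ with $\lambda(Y_0)=1$. On the kernel of $\lambda$, the form $b$ has rank at least $h-1$. We choose elements $Y_{ij},Y_{ji}$ of this kernel for all $1\le i<j\le k$ such that $b(Y_{ij},Y_{ji})=-2$, and such that $b$ vanishes, in both orders, between members of different pairs.

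This can be done greedily. After choosing a pair, pass to the subspace that is orthogonal to both of its members on both sides. This imposes four linear conditions and lowers the rank of $b$ by at most $8$. Since $h-1>8\binom k2$, the process does not stop early.

*Step 4: The reduction.* Take a 3-CNF formula with $\mu$ clauses. Split the clauses into $k$ groups of size at most $\lceil\mu/k\rceil$, and put $R=2^{3\lceil\mu/k\rceil}$. For each group, list the at most $R$ assignments to its variables that satisfy it. If a list is empty, the formula is unsatisfiable.

An assignment in list $i$ determines integers $z_{ij}\in[0,R)$ for $j\ne i$. The integer $z_{ij}$ encodes in binary the values of the variables shared by groups $i$ and $j$. The formula is satisfiable if and only if one assignment can be picked from each list so that $z_{ij}=z_{ji}$ for all $i<j$.

Let $\tau=1/(K_0R^3)$ for a large integer constant $K_0$. For each assignment in list $i$, offer block $i$ perturbed by

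$$X^{(i)}=\tau\,\Xi_i+\tau^2\Big(\sum_{j\ne i}z_{ij}^2-\psi_i(\Xi_i)\Big)Y_0,\qquad\text{where }\Xi_i=\sum_{j\ne i}z_{ij}Y_{ij}.$$

Together with the unperturbed beginning of $W$, this defines a chain instance. All perturbations have norm $O(\tau R)$. So for large $K_0$ the weights stay positive, and $V=P$ on all paths.

We have $\lambda(\Xi_i)=0$, and $b(\Xi_i,\Xi_j)=-2z_{ij}z_{ji}$ for $i<j$. By (9), the cost of a path is therefore

$$P(W)+\tau^2\sum_{i<j}(z_{ij}-z_{ji})^2+O(\tau^3R^3).$$

For large $K_0$ the error is at most $\tau^2/4$. Thus the formula is satisfiable if and only if the optimum is less than $P(W)+\tau^2/2$.

The instance has size $O(R^2)$ and magnitude $O(R^6)$. A pseudo-polynomial algorithm would solve it in time $O(R^a)$, with an exponent $a$ that does not depend on $k$. As $k$ is arbitrary, this contradicts ETH. ∎

### 5.2 Unstable objectives

**Theorem 5.3** *Assume ETH for circuits. If $\mathcal C$ violates Condition S, then $\mathrm{Path}(\mathcal C)$ has no polynomial time algorithm with polynomial ratio, even on chain instances with at most two options per stage.*

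Instability only tells us that the cost rises quickly in one direction. The next lemma will turn this into a narrow pit with high ground on both sides.

**Lemma 5.4** *Let $p$ be a real polynomial of degree at most $r$ with $p(0)=0$. Let $\delta>0$, $R\ge1$ and $B=2^{r+2}R^2$. Then there is $i\in\{0,\dots,r-1\}$ such that $\tau=\delta B^{i+1}/R$ satisfies*

$$|p(t)|\ge8R\,|p(\delta')|\qquad\text{whenever }\tau\le|t|\le R\tau\text{ and }0\le\delta'\le\delta.$$

**Proof of Theorem 5.3.** Let $c$ be a large integer. In this proof, implied constants do not depend on $c$.

Since (S1) fails, there are an objective $V\in\mathcal C$, a word $W$, and an item $(a,x)$ of $W$ with the following property. Put $N=N(V,W)$ and $\delta=N^{-c}$, and let $W(t)$ be the word in which $x$ is replaced by $x(1+t)$. Then $V(W(\delta'))>2V(W)$ for some $\delta'\in[0,\delta]$.

Let $P$ be a piece that attains $V(W(\delta'))$, and put $p(t)=P(W(t))-P(W)$. Then $p(\delta')>V(W)$. Let $R$ be the largest integer with $(2^{r+2}R^2)^r\le N^c$. For large $c$ we have $N^{c/(3r)}\le R\le N^c$.

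Lemma 5.4 gives $\tau$ with $R\tau\le1$ such that $|p(t)|>8R\,V(W)$ for $\tau\le|t|\le R\tau$. On the other hand, $p(t)\ge-V(W)$ for $t\ge-1$, because $P$ is non-negative. So $p(t)$ is positive in the stated range, and

$$V(W(t))>8R\,V(W)\qquad\text{for }\tau\le|t|\le R\tau.\tag{10}$$

Now let $b_1,\dots,b_\nu$ be positive integers with sum $S\le R$. Replace the item $(a,x)$ of $W$ by $\nu$ consecutive stages, where stage $\ell$ offers the two items

$$\big(a,\ x\,b_\ell\,(1/S\pm\tau)\big).$$

These weights are non-negative, since $\tau S\le1$. By Definition 2.1(ii), a choice of signs has the same cost as $W(\tau\sum_\ell\pm b_\ell)$. If the integers can be split into two parts of equal sum, the optimum is at most $V(W)$. Otherwise, by (10), every path costs more than $8R\,V(W)$. So any algorithm with ratio at most $R$ decides which case holds.

The textbook reduction through subset sum maps a 3-CNF formula with $\mu$ clauses to such a partition instance, with $\nu=O(\mu)$ and $S\le2^{K_1\mu}$ for an absolute constant $K_1$. Take $\mu=\lfloor(\log R)/K_1\rfloor$. This number tends to infinity with $c$, and $N\le2^{O(\mu/c)}$. The resulting chain instance $I$ has size

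$$|I|\le(N\mu)^{O(1)}\le2^{O(\mu/c)}\mu^{O(1)}.$$

For large $c$, any fixed polynomial in $|I|$ is therefore less than $R$. Suppose there were a polynomial time algorithm with polynomial ratio. Hard-wiring $V$, $W$, the chosen item, $R$ and $\tau$ would turn it into a circuit of size $2^{O(\mu/c)}\mu^{O(1)}$ for 3-SAT with $\mu$ clauses. For every $\gamma>0$, this is below $2^{\gamma\mu}$ for arbitrarily large $\mu$. That contradicts ETH for circuits. ∎

This completes the proof of Theorem 3.3.

## 6 Examples

A class consisting of one objective satisfies Condition R automatically. So in the first three examples only stability has to be checked. We write $\langle u\rangle$ for the polynomial cost whose table is $1$ on the string $u$ and $0$ elsewhere.

### 6.1 Scheduling on a fixed number of machines

**The problem.** Jobs arrive in a given order, usually supplied by an interchange argument, and each is appended to one of the machines. Machine $i$ has two letters $T_i$ and $U_i$. Appending a job of length $p$ and weight $w$ is the word $(T_i,p)(U_i,w)$.

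**The criterion.** The makespan is $\max_i\langle T_i\rangle$. For a fixed positive integer $\ell$, formula (1) gives $\sum_j w_jC_j^\ell=\ell!\sum_i\langle T_i^\ell U_i\rangle$, where $C_j$ is the completion time of job $j$. The weighted number of tardy jobs on one machine is a linear cost, with deadlines on the arcs that schedule a job early. All these tables are non-negative, so we recover the known schemes.

### 6.2 Completion time variance versus partition

**The problem.** These are the two examples of [19, Sections 9.1 and 9.2]. The partition problem has the cost $(\langle T_1\rangle-\langle T_2\rangle)^2$.

In the variance problem, a job is attached to the left of the schedule by $(U_1,1)(T_1,p)$, or to the right by $(T_2,p)(U_2,1)$. In an arbitrary word, give a $U_2$-item the position $C$ equal to the total weight of the earlier $T_2$-items. Give a $U_1$-item the position equal to minus the total weight of the earlier $T_1$-items. The cost is

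$$\sum_{i<j}w_iw_j(C_i-C_j)^2,$$

summed over the pairs of $U$-items, with $w_i$ denoting their weights. For $n$ jobs with unit weights this equals $n\sum C_j^2-(\sum C_j)^2$, which is $n$ times the objective in [19].

**The criterion.** Every distance $|C_i-C_j|$ is a sum of input weights. Hence the variance has a non-negative table and is stable. The partition cost vanishes on $(T_1,1)(T_2,1)$ although its terms do not, and so it violates (S2). This is the formal difference asked for in [19]. Both programs subtract, but only in the second problem do the terms of the cost cancel.

### 6.3 Running imbalance

**The problem.** Execute a word over $\{T_1,T_2\}$ item by item, and let $y_i(t)$ be the time spent on letter $T_i$ up to time $t$. The cost is $\int(y_1(t)-y_2(t))^2\,dt$, taken over the whole execution.

**The criterion.** The table has the entries $\pm2$ on the strings of length three, so negative coefficients do occur. Let $x$ be the largest weight. Every term is at most $2x^3$ in absolute value. The item of weight $x$ alone contributes at least $x^3/12$ to the integral. So (S2) holds and there is an FPTAS, in contrast to the final imbalance of Section 6.2.

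### 6.4 Non-negative interactions

For non-negative tables only Condition R matters, and Theorem 5.3 is not needed.

**Corollary 6.1** *Let all tables in $\mathcal C$ be non-negative. If the ranks are bounded, then $\mathrm{Path}(\mathcal C)$ has an FPTAS. Otherwise, under ETH, it has neither an FPTAS nor a pseudo-polynomial algorithm.* ∎

For example, let $Q\ne0$ be a symmetric non-negative matrix indexed by letters, and let $y$ be the vector of total weights of the letters on a path. The cost $y^{\mathsf T}Qy$ has the table $\kappa(ab)=2Q_{ab}$, and its rank is $\mathrm{rank}(Q)+2$. So quadratic shortest paths in acyclic digraphs have an FPTAS for non-negative matrices of fixed rank. Hu & Sotirov [9] solve the case of rank one exactly. Writing the cost as a sum of products of non-negative linear forms, in order to apply [14], needs a short non-negative factorization. The non-negative rank, however, is unbounded already for matrices of rank three [1].

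## 7 Discussion of the conditions

Conditions R and S are independent. The partition cost satisfies only R. The costs $y^{\mathsf T}y$ over growing alphabets satisfy only S.

The lower bounds concern all instances that can be built from an objective. A special problem that uses only special words may be easier, and sorting its items may replace a table of large rank by one of small rank. Theorem 4.2 is useful here, since it only needs a single optimal path $\pi$ to satisfy $M(\pi)\le\Lambda V(\pi)$.

Circuits enter only in Theorem 5.3. The reason is that an arbitrary class gives us no way to compute its unstable words. We do not know whether $\mathcal P\ne\mathcal{NP}$ suffices when $\mathcal C$ consists of a single objective.

Finally, our family does not contain every DP-benevolent problem. Time dependent processing times lead to unbounded degree. Late work is a maximum of pieces that may be negative. Theorem 3.3 makes no claim about such costs, or about constraints other than one sequence of deadlines.

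## 8 Conclusion

For path problems with polynomial costs, a dynamic program of fixed dimension and stability under rounding together guarantee an FPTAS. Under ETH for circuits, nothing less does. Under that hypothesis, every problem in this family that has an FPTAS also has one obtained by trimming a subtraction-free dynamic program.

## A Appendix: Proofs of the technical lemmas

**Proof of Lemma 3.1.** Let $H$ be the span of the rows $h_u=\kappa(u\,\cdot)$ of the Hankel matrix, viewed as functions on strings. Define $(E_ah)(v)=h(av)$, so that $E_ah_u=h_{ua}$. Let $s$ be the row of the empty string, and let $g$ be evaluation at the empty string. Then $gE_{a_j}\cdots E_{a_1}s=\kappa(a_1\cdots a_j)$.

Let $H_j\subseteq H$ consist of the functions that vanish on all strings of length at least $j$. Then $H_0=0$, $H_{r+1}=H$ and $E_aH_j\subseteq H_{j-1}$. So products of $r+1$ operators vanish. Choose a basis of $H$ whose last $\dim H_j$ vectors span $H_j$, for every $j$. In this basis each $E_a$ is strictly lower triangular. All of this is Gaussian elimination on a matrix of polynomial size. Expanding the exponentials in (2) gives (1). ∎

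**Proof of Lemma 3.2.** Condition S with $\varepsilon=1$ implies (S1).

Assume (S2). If all weights change by factors within $\delta\le1$ of $1$, then every term changes by at most $2^r\delta M(W)$. Each piece has at most $N^r$ non-zero terms. So $V$ changes by at most $2^rN^{r+c}\delta V(W)$, and Condition S follows.

Assume (S1) with the constant $c$. Fix $W$ and a piece $P$. Let $f(y)=\sum_kf_ky^k$ be the value of $P$ at the weights $x_i(1+y_i)$. Put $\delta=N^{-c'}$ for a large integer constant $c'$.

Consider a point $y\in\{0,\delta,\dots,r\delta\}^m$ with at most $r$ non-zero entries. The corresponding word arises from $W$ by at most $r$ changes of single weights. All intermediate encoding lengths are at most $K_2c'N$, for a constant $K_2$. As $N\ge2$, we can fix $c'$ so that $r\delta\le(K_2c'N)^{-c}$ for all $N$. Applying (S1) at most $r$ times then gives $0\le f(y)\le2^rV(W)$.

Each monomial of $f$ involves at most $r$ variables. Setting the others to $0$ and interpolating on the grid $\{0,\delta,\dots,r\delta\}$ in these variables gives $|f_k|=O(\delta^{-r})V(W)$. The terms of $P(W)$ are the coefficients of the polynomial $f(z_1-1,\dots,z_m-1)$. Each of them is at most $2^rN^r\max_k|f_k|$ in absolute value. This proves (S2). ∎

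**Proof of Lemma 5.2.** We first show the following claim. If a real polynomial map $f$ of degree at most $r$ has a Jacobian of rank at most $h$ everywhere, then its image spans a space of dimension at most $\varphi(h)$.

Take a point where the Jacobian has maximum rank. Let $E$ be an affine subspace through this point that is complementary to the kernel of the Jacobian. Then $\dim E\le h$. By the constant rank theorem, some neighborhood $O$ of the point satisfies $f(O)\subseteq f(E)$. A linear form that vanishes on $f(O)$ vanishes on the whole image, since $f$ is polynomial. Finally, $f(E)$ lies in the span of the at most $\varphi(h)$ coefficient vectors of the restriction of $f$ to $E$. This proves the claim.

Now let $u$ contain every string of length at most $r$ as a subsequence. Arrange the coefficients of $\Phi$ in a matrix, with rows indexed by monomials in $x$ and columns indexed by monomials in $y$. By (1), this matrix contains the non-zero part of the Hankel matrix. So its rank is at least the rank of $P$.

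Suppose that the matrix of mixed derivatives has rank at most $h$ everywhere. Fix $y$ and apply the claim to $x\mapsto\nabla_y\Phi(x,y)$. It follows that the polynomials $\partial\Phi(\cdot,y)/\partial y_j$ span a space of dimension at most $\varphi(h)$. In other words, the map that sends $y$ to the coefficient vector of $\Phi(\cdot,y)$ has a Jacobian of rank at most $\varphi(h)$ everywhere. By the claim again, its image spans a space of dimension at most $\varphi(\varphi(h))$. This dimension is the rank of the coefficient matrix, a contradiction. ∎

**Proof of Lemma 5.4.** We may assume $p\ne0$. Write $p(t)=\alpha\,t\prod(t-\zeta)$, with at most $r-1$ complex roots $\zeta$ in the product. One of the $r$ annuli

$$3\delta B^i\le|\zeta|<3\delta B^{i+1}\qquad(0\le i<r)$$

contains none of these roots. Take this $i$, and note that $\tau=2^{r+2}R\delta B^i\ge8\delta B^i$. Let $\tau\le|t|\le R\tau$.

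A root inside the annulus's inner circle satisfies $|t-\zeta|\ge5\delta B^i\ge|\delta'-\zeta|$. Any other root has $|\zeta|\ge3R\tau$, and hence

$$|t-\zeta|\ge\tfrac23|\zeta|\ge\tfrac12|\delta'-\zeta|.$$

Moreover, $|t|\ge2^{r+2}R\delta'$. Multiplying these bounds gives $|p(t)|\ge2^{r+2}R\cdot2^{-(r-1)}|p(\delta')|=8R\,|p(\delta')|$. ∎
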